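# The Exact Threshold for Cooperation under Social Norms with Maximum Punishment

Claude

*Autonomous unpublished manuscript*

*Abstract*—*We study the design of social norms in the model of Zhang, Park and van der Schaar. A continuum of anonymous agents exchange services under report errors and turnover. Social strategies are stationary, newcomers receive the highest reputation, and a reported deviation resets the reputation to zero. The known necessary and sufficient conditions for cooperation in this model leave a wide gap. We close it by giving the exact threshold on the cost-to-benefit ratio, for every number of reputations. When approved actions may be randomized, we also determine the optimal social welfare exactly and construct an optimal norm. For deterministic strategies, we determine the optimal welfare on an explicit range of parameters, where we show that no optimal norm exists, and we bound it elsewhere.*

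## I. Introduction

Many online communities depend on services that their members give to strangers. A member who declines a request saves its cost and is unlikely to meet the requester again. A social norm counters this temptation by attaching a reputation to each member and telling members whom to serve. Before tuning such a norm, an operator needs to know whether any norm can sustain cooperation in its community.

Kandori [3] and Okuno-Fujiwara and Postlewaite [4] showed that social norms support cooperation among sufficiently patient agents. Zhang, Park and van der Schaar [1] posed the design problem for a fixed discount factor, with report errors and turnover.¹ Their main result, [1, Proposition 1], gives a sufficient condition and a necessary condition for positive social welfare, and a similar pair for full efficiency. Neither pair matches, and the necessary conditions are vacuous when agents are patient and reports are accurate.

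Sharper results are known in neighboring models. Dellarocas [5] finds the maximum efficiency of reputation mechanisms for a seller facing short-lived buyers, and shows that long rating histories do not raise it. Zhang and van der Schaar [6] characterize sustainable threshold protocols for paid workers, and Qazi [10] finds that two tiers suffice in a ladder of monetary rewards. In those settings, the reward for a good reputation is not supplied by the agents being rated. In [1] it is, so excusing some agents from service lowers the reward of all the others. Xiao and van der Schaar [7] approach full efficiency in a finite population by using nonstationary strategies as the discount factor tends to one. Clark, Fudenberg and Wolitzky [8] study steady states with long lifetimes and small noise. Glynatsi, Hilbe and Murase [9] give exact stability conditions under noise for norms with two reputations.

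This paper keeps the model of [1] and allows any number of reputations and any social strategy. Write $b$ and $c$ for the benefit and cost of a service, $\beta$ for the discount factor, $\alpha$ for the turnover rate, and $\varepsilon$ for the error probability. Our results are as follows.

- *Exact threshold.* Cooperation is sustainable if and only if $c/b\le R^*$, where $R^*$ is the largest term of an explicit sequence. Full efficiency is attainable if and only if $\varepsilon=0$ and $c/b\le\beta(1-\alpha)$.

- *Optimal randomized norms.* Suppose that $\varepsilon>0$, that $c/b\le R^*$, and that approved actions may be drawn by lottery. We find the optimal number of reputations and an optimal social strategy. It uses a lottery for at most one pair of reputations.

- *Deterministic norms.* We find the optimal welfare without lotteries on an explicit range of parameters. If $\alpha>0$ and $c/b<\beta(1-\alpha)$, this range contains all sufficiently small $\varepsilon>0$. Outside it we give bounds, and we do not determine the value in general.

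The norms that attain $R^*$ make a deviator wait and then serve without being served. Punishments in which a deviator earns its way back go back to Abreu [11] and Kandori [3], and a period of isolation is used in [6]. What is new here is the proof that no other social strategy does better in this model.

Sections II and III recall the model and the design problem. Section IV gives the threshold and the reduction on which it rests. Section V treats optimal welfare, Section VI gives numerical examples, and Section VII concludes.

¹ The journal article [2] is a later treatment by the same authors. We have not been able to consult its full text, so our comparisons and statement numbers refer to [1].

## II. Model

### A. Repeated Matching Game

There is a unit mass of agents. In each period, uniform random matching makes every agent a client once and a server once. A server either fulfills the request ($F$) or declines it ($D$). Fulfilling costs the server $c$ and gives the client $b$, where $b>c>0$. Declining gives both zero. The server's action is misreported with probability $\varepsilon$. At the end of the period each agent is replaced by a newcomer with probability $\alpha$. Agents discount by $\beta$.

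We assume $0<\beta<1$, $0\le\alpha<1$ and $0\le\varepsilon<1/2$. If $\beta=0$, $\alpha=1$ or $\varepsilon=1/2$, an action has no effect on its author's future payoff, and no service can be sustained. We write

$$\mu=(1-\alpha)\varepsilon,\quad \rho=(1-\alpha)(1-\varepsilon),\quad \gamma=\beta\rho,\quad k=\beta(1-\alpha)(1-2\varepsilon),\quad \Delta=c/k. \tag{1}$$

Note that $\alpha+\mu+\rho=1$ and $\gamma-k=\beta\mu$. In particular, $\gamma\Delta\ge c$.

### B. Social Norms with Maximum Punishment

A social norm is a pair $\kappa=(L,\sigma)$. Reputations lie in $\{0,\dots,L\}$, and newcomers receive $L$. The social strategy $\sigma$ specifies an approved action for a server of reputation $i$ facing a client of reputation $j$. If the report agrees with the approved action, the server moves to $i^+=\min\{i+1,L\}$. Otherwise it moves to $0$.

We let $\sigma(i,j)$ denote the probability that the approved action is $F$. The strategies of [1] are *deterministic*, with $\sigma(i,j)\in\{0,1\}$. We also consider *randomized* strategies, with $\sigma(i,j)\in[0,1]$. For these, the operator draws the approved action independently in each match and shows it to the server before the server acts. Reputation $i$ is *active* if $\sigma(i,j)>0$ for some $j$, and *inactive* otherwise.

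## III. Problem Formulation

### A. Stationary Distribution of Reputations

Define

$$\eta_j=\mu\rho^j,\qquad s_j=1-\sum_{i<j}\eta_i,\qquad A_n=\sum_{t<n}\gamma^t, \tag{2}$$

so that $s_0=1$, $A_0=0$ and $s_{j+1}=\rho s_j+\alpha$. When agents comply, the stationary distribution is $\eta(j)=\eta_j$ for $j<L$ and $\eta(L)=s_L$, whatever the social strategy [1, Lemma 1]. If $\varepsilon>0$, then $s_j$ decreases strictly to $s_\infty=\alpha/(\alpha+\mu)$.

### B. Sustainable Social Norms

The expected period payoff at reputation $i$ is

$$v(i)=b\sum_j\eta(j)\sigma(j,i)-c\sum_j\eta(j)\sigma(i,j). \tag{3}$$

The long-term payoff satisfies $v^\infty(i)=v(i)+\gamma v^\infty(i^+)+\beta\mu v^\infty(0)$. As in [1, Appendix C], we work with the solution of

$$u(i)=v(i)+\gamma u(i^+), \tag{4}$$

which differs from $v^\infty$ by a constant. Taking the approved action rather than the other one raises the server's discounted continuation payoff by $k[u(i^+)-u(0)]$. The one-shot deviation principle [1, Lemma 2] therefore gives the following conditions, with or without lotteries.

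*Definition 1 (Sustainable social norms)* A social norm is *sustainable* if

$$u(i^+)-u(0)\ge\Delta\quad\text{for every active } i, \tag{5}$$

$$u(i^+)-u(0)\ge-\Delta\quad\text{for every inactive } i. \tag{6}$$

**Lemma 1.** If the smallest active reputation $T$ satisfies (5), then $u(j)\ge0$ for $0\le j\le T$.

*Proof*: We have $u(T)\ge-c+\gamma(u(0)+\Delta)\ge\gamma u(0)$, and $v(j)\ge0$ for $j<T$. Hence $u(j)\ge\gamma^{T-j+1}u(0)$ for $j\le T$. The case $j=0$ gives $u(0)\ge0$, and the other cases follow. ∎

### C. Social Norm Design Problem

Social welfare is

$$U_\kappa=(b-c)G_\kappa,\qquad G_\kappa=\sum_{i,j}\eta(i)\eta(j)\sigma(i,j), \tag{7}$$

where $G_\kappa$ is the fraction of requests fulfilled. Let $U_L^*$ be the largest welfare of a sustainable deterministic norm with a given $L$, and let $U^*=\sup_LU_L^*$. Let $\bar U\ge U^*$ be the corresponding supremum over randomized norms. Always declining is sustainable, so these values are nonnegative.

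The argument for [1, Proposition 1] establishes that

$$U^*\ge(1-\mu)(b-c)\ \text{ if } c\le kb,\qquad U^*=0\ \text{ if } (1-\gamma-k)c>kb. \tag{8}$$

The second statement has content only when $\gamma+2k<1$. For $\varepsilon=0$, the same proposition shows that $c/b\le k$ is sufficient for $U^*=b-c$, and that $c/b\le k/(1-k)$ is necessary.

## IV. Analysis of Optimal Social Norms

### A. Exact Threshold for Cooperation

For $n\ge1$, let

$$R_n=\frac{kA_ns_{n-1}}{1+kA_{n-1}s_n}. \tag{9}$$

These numbers depend only on $(\beta,\alpha,\varepsilon)$, and $R_1=k$.

**Proposition 1.** (i) There is a smallest $n^*\ge1$ with $R_{n^*+1}\le R_{n^*}$, and $R^*:=R_{n^*}=\max_nR_n$.

(ii) For every $L\ge1$, $U_L^*>0$ if and only if $c/b\le\max_{n\le L}R_n$. In particular, $U^*>0$ if and only if $c/b\le R^*$.

(iii) $U^*=b-c$ if and only if $\varepsilon=0$ and $c/b\le\beta(1-\alpha)$.

Statements (ii) and (iii) remain true when randomized strategies are allowed.

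*Proof*: See Appendix A. ∎

The next result says exactly when the sufficient condition in (8) is also necessary.

**Corollary 1.** If $\varepsilon=0$, then $R^*=k$. If $\varepsilon>0$, then $k\le R^*<\gamma$, and $R^*>k$ if and only if

$$\beta(1-\mu)+\rho k>1. \tag{10}$$

*Proof*: See Appendix A. ∎

Thus extra reputations enlarge the region of cooperation only when reports are noisy and agents are patient. They never do so when $\beta\le1/2$. The threshold is always at most $\beta(1-\alpha)(1-\varepsilon)$.

### B. Reduction to Probation Norms

In this subsection, assume $\varepsilon>0$.

*Definition 2 (Probation norms)* Let $n\ge1$ and $x,y\in[0,1]^n$, with coordinates indexed by $0,\dots,n-1$. The *probation norm* $\kappa_n(x,y)$ has $L=n$ and

$$\sigma(n-1,n)=\sigma(n,n)=1,\qquad \sigma(n,j)=x_j,\quad \sigma(n-1,j)=y_j\quad(j<n).$$

All reputations below $n-1$ are inactive.

Under $\kappa_n(0,0)$, a reported deviator neither gives nor receives service for $n-1$ periods. It then spends one period serving agents of the top reputation, and after that it is readmitted. The vectors $x$ and $y$ soften this punishment. Put

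$$\Phi_n=bA_ns_{n-1}-cA_{n-1}s_n,\quad p_j=\gamma^jbs_n+A_nc\eta_j,\quad q_j=\gamma^jb\eta_{n-1}-\gamma^{n-1}c\eta_j, \tag{11}$$

where $p_j$ and $q_j$ also depend on $n$. Both are positive for $j<n$, since $q_j=\mu\rho^{n-1+j}(\beta^jb-\beta^{n-1}c)$. By (9), $\Phi_n-\Delta$ has the same sign as $R_n-c/b$. We call

$$\sum_{j<n}(p_jx_j+q_jy_j)\le\Phi_n-\Delta \tag{12}$$

the *incentive budget*. The fraction of requests fulfilled under $\kappa_n(x,y)$ is

$$G_n(x,y)=s_{n-1}s_n+\sum_{j<n}\eta_j(s_nx_j+\eta_{n-1}y_j). \tag{13}$$

**Lemma 2.** (i) The norm $\kappa_n(x,y)$ satisfies (5) if and only if (12) holds.

(ii) For $t\ge1$,

$$\Phi_{t+1}-\Phi_t=\rho^{t-1}\psi_t,\qquad \psi_t=(\gamma b-c)\beta^{t-1}s_t-(b-\rho c)\mu A_t. \tag{14}$$

(iii) Suppose that $N=\min\{n:c/b\le R_n\}$ exists. Then $\kappa_N(x,y)$ is sustainable if and only if (12) holds with $n=N$.

*Proof*: (i) Both active reputations have successor $n$, and $u(n)-u(0)=A_nv(n)-\sum_{j<n}\gamma^jv(j)$. By (3),

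$$v(n)=bs_{n-1}-c\Big(s_n+\sum_{j<n}\eta_jx_j\Big),$$

$$v(j)=b(s_nx_j+\eta_{n-1}y_j)-\mathbf 1_{\{j=n-1\}}\,c\Big(s_n+\sum_{i<n}\eta_iy_i\Big)\qquad(j<n).$$

Substitution gives $u(n)-u(0)=\Phi_n-\sum_j(p_jx_j+q_jy_j)$.

(ii) Use $A_{t+1}s_t-A_ts_{t-1}=\gamma^ts_t-A_t\eta_{t-1}$ and $A_ts_{t+1}-A_{t-1}s_t=\gamma^{t-1}s_t-A_t\eta_t$.

(iii) We must show that (12) implies (6). There are no inactive reputations if $N=1$, so let $N\ge2$ and $j\le N-2$. Lemma 1 gives $u(j+1)\ge0$, whence

$$u(0)-u(j+1)\le\sum_{i\le j}\gamma^ib(s_Nx_i+\eta_{N-1}y_i).$$

By (12) and (14), the terms in $x$ sum to at most $\Phi_N-\Delta<\Phi_N-\Phi_{N-1}\le bs_{N-1}$. The terms in $y$ sum to at most $b\mu\sum_{i\le N-2}\rho^i=b(1-s_{N-1})$. The total is at most $b=\Phi_1<\Delta$. ∎

The following proposition is the main step of the paper. It requires no monotonicity of the social strategy.

**Proposition 2.** Let $\varepsilon>0$. Let $\kappa$ be a sustainable norm, deterministic or randomized, whose smallest active reputation is $n-1$. Then there are $x,y\in[0,1]^n$ that satisfy (12) and $G_n(x,y)\ge G_\kappa$. In particular, $c/b\le R_n$.

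*Proof*: See Appendix B. ∎

The proof pools all reputations above $n-1$ into one. The difficulty is that some of them may be inactive. An inactive reputation pays no cost and is free of constraint (5), so it might serve as a cheap reward. We show that the service lost in this way always outweighs the saving.

## V. Extensions

We now pass from the existence of cooperation to its optimal amount. If $\varepsilon=0$, Proposition 1 and Corollary 1 show that the optimal welfare is either $b-c$ or $0$. So we assume throughout this section that $\varepsilon>0$ and $c/b\le R^*$, and we let $N=\min\{n:c/b\le R_n\}$.

### A. Optimal Welfare with Randomized Strategies

**Proposition 3.** The supremum $\bar U$ is attained by a probation norm with $L=N$, and

$$\bar U=(b-c)\max\big\{G_N(x,y):x,y\in[0,1]^N\text{ satisfy (12) with }n=N\big\}. \tag{15}$$

There is an optimal $(x,y)$ with at most one coordinate outside $\{0,1\}$. If $c/b\le k$, then $N=1$ and

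$$\bar U=\min\left\{(b-c)\left[1-\frac{\mu(1-\mu)\Delta}{b-\mu(b-c)}\right],\ (1-\mu)(b-c)+\mu(b-\Delta)\right\}. \tag{16}$$

*Proof*: See Appendix C. ∎

Problem (15) is a fractional knapsack problem, so the greedy rule [12] solves it. Rank the $2N$ variables by the ratios $s_N\eta_j/p_j$ and $\eta_{N-1}\eta_j/q_j$. Then raise them to one, from the largest ratio down, until the budget is spent.

When $c/b\le k$, two reputations and one lottery are optimal, which parallels the finding of [5]. When $c/b>k$, two reputations sustain no cooperation at all.

### B. Optimal Welfare with Deterministic Strategies

Let $r=c/(kb)=\Delta/b$.

**Proposition 4.** (i) If $c/b=R_n$ for some $n\le n^*$, then $U^*=\bar U=s_{n-1}s_n(b-c)$.

(ii) If $r>1$, then $0\le\bar U-U^*\le\mu^2(b-c)$.

(iii) If $s_\infty\le r\le1$, then $0\le\bar U-U^*\le2\mu^2(b-c)$.

(iv) If $1-s_\infty\le r\le s_\infty$, then

$$U^*=\left(1-\frac{\alpha\mu}{\alpha+\mu}\right)(b-c),$$

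and no sustainable deterministic norm attains this value.

(v) If $r<\min\{s_\infty,1-s_\infty\}$, then $(1-\mu s_\infty)(b-c)\le U^*\le\bar U$.

*Proof*: See Appendix D. ∎

Fix $\alpha>0$ and $c/b<\beta(1-\alpha)$. As $\varepsilon\to0$, we have $s_\infty\to1$, while $r$ tends to a limit in $(0,1)$. Hence part (iv) gives the exact value of $U^*$ for all sufficiently small $\varepsilon>0$. It also answers a question left open in [1, Section IV-B]: the supremum over $L$ need not be attained.

## VI. Illustrative Example

Table 1 compares the bounds (8) with the exact threshold. The second row uses the default parameters of [1].

TABLE 1. Bounds on $c/b$ from [1] and the exact threshold.

| $\beta$ | $\alpha$ | $\varepsilon$ | Sufficient in [1] | Necessary in [1] | $R^*$ | $n^*$ | $U^*/(b-c)$ at $c/b=R^*$ |
|---|---|---|---|---|---|---|---|
| 0.40 | 0.10 | 0.10 | 0.288 | 0.742 | 0.288 | 1 | 0.910 |
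| 0.80 | 0.10 | 0.20 | 0.432 | vacuous | 0.432 | 1 | 0.820 |
| 0.95 | 0.05 | 0.05 | 0.812 | vacuous | 0.828 | 3 | 0.792 |
| 0.99 | 0 | 0.10 | 0.792 | vacuous | 0.823 | 3 | 0.590 |

**Impact of the Service Cost**: Welfare does not decline to zero as $c/b$ approaches $R^*$. In the third row, 79% of requests are fulfilled at the threshold, and none beyond it.

**Impact of the Number of Reputations**: Take the last row with $b=10$ and $c=8$, so that $c/b>k$. Under $\kappa_2(0,0)$ the period payoffs are $(0,-6.48,2.52)$. Thus $u(2)-u(0)\approx10.54$ exceeds $\Delta\approx10.10$, and the norm is sustainable by Lemma 2. This corrects the remark after [1, Proposition 5] that cooperation with $L=2$ requires $c/b\le k$. That remark overlooks that reputation $0$ may be inactive.

Conversely, if $\beta=0.8$ and $k<c/b=0.1$, then (10) fails, and no value of $L$ sustains cooperation. So the widening of the cooperative region with $L$ that is described at the end of [1, Section VI] cannot occur under (5) at those parameters.

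## VII. Conclusions

For social norms with maximum punishment in which newcomers start at the top, we found the exact conditions for positive welfare and for full efficiency. We also solved the welfare problem when approved actions may be randomized. For deterministic strategies, the exact optimal welfare remains open in general in cases (ii), (iii) and (v) of Proposition 4. Other update rules, other initial reputations and whitewashing are not covered by our results.

## Appendix A

## Proof of Proposition 1 and Corollary 1

Any norm can be copied to a larger $L$ by treating the added reputations as the old top reputation. This preserves payoffs and sustainability, as in [1, Proposition 2]. Also, no norm with $L=0$ sustains service, because $0^+=0$. All upper bounds below apply to randomized norms, and all constructions are deterministic.

*The case $\varepsilon=0$.* Here $s_j=1$ and $k=\gamma$, so $R_n=k$ for all $n$. Suppose $c\le kb$. The norm with $L=1$ in which exactly the clients of reputation $1$ are served has $u(1)-u(0)=b\ge\Delta$ and welfare $b-c$.

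Conversely, all agents have reputation $L$, so positive welfare makes $L$ active. By (5) and Lemma 1,

$$\frac{b-c}{1-k}\ge u(L)\ge\frac ck,$$

which gives $c\le kb$. This proves all the claims for $\varepsilon=0$. Assume $\varepsilon>0$ from now on.

(i) Since $R_n$ does not depend on $c$, we may choose $c$ freely in (14). For $c=\gamma b$, every $\psi_t$ is negative, so $\Phi_n\le b<\Delta$. Hence $R_n<\gamma$ for all $n$.

Next take $t$ with $R_t\ge k$, and set $c=bR_t$. Then $\Phi_t=\Delta$, so $R_{t+1}-R_t$ has the sign of $\psi_t$. Since $0<\gamma b-c\le\beta\mu b$, we have

$$\psi_t\le\mu b(\beta^t-1+\rho\gamma).$$

The right side is negative for large $t$. Thus $R_n$ cannot increase forever, and $n^*$ exists.

For $c=bR_{n^*}$ we have $\psi_{n^*}\le0$, and $\psi_t$ decreases in $t$. Therefore $\Phi_n\le\Delta$, that is, $R_n\le R_{n^*}$, for every $n\ge n^*$. This proves (i).

In particular, $R^*>k$ if and only if $R_2>R_1$. For $c=kb$ we have $\psi_1=\mu b[\beta(1-\mu)-1+\rho k]$. This proves Corollary 1.

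(ii) Suppose $c/b\le R_n$ for some $n\le L$, and let $N$ be the smallest such $n$. By Lemma 2(iii), $\kappa_N(0,0)$ is sustainable. It has positive welfare and can be copied to $L$.

Conversely, take a sustainable norm with positive welfare and smallest active reputation $n-1$. If $n\le L$, Proposition 2 gives $c/b\le R_n$. If $n=L+1$, only $L$ is active. Then $v(j)\ge0$ for $j<L$ and $v(L)\le(b-c)s_L$, so

$$\Delta\le u(L)-u(0)\le A_L(b-c)s_L\le\Phi_L.$$

Hence $c/b\le R_L$.

(iii) We show that $G_\kappa$ is bounded away from $1$ over all sustainable norms. If reputation $0$ is inactive, then $G_\kappa\le1-\mu$. Otherwise Proposition 2 applies with $n=1$. In that case $\Phi_1=p_0+q_0=b$ and $q_0=\mu(b-c)$, so (12) implies $(1-x_0)+\mu(1-y_0)\ge\Delta/b$. Therefore

$$1-G_1(x,y)=\mu(1-\mu)(1-x_0)+\mu^2(1-y_0)\ge\mu(1-\mu)\Delta/b. \tag{17}$$

Thus $\bar U<b-c$. ∎

## Appendix B

## Proof of Proposition 2

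*Step 1: Pooling.* Replace the reputations by the states $\{0,1,2,\dots\}\cup\{\infty\}$, with masses $\eta_j$ and $\eta_\infty=s_\infty$, and with $\infty+1=\infty$. State $j$ behaves, and is treated, as reputation $\min\{j,L\}$. This preserves $v$, $u$, $G_\kappa$ and (5), and now $i^+=i+1$. The functions $u$ and $v$ are bounded, so all series below converge absolutely.

Let $H=\{n,n+1,\dots\}\cup\{\infty\}$, which has mass $h=s_n$. For $j<n$ define

$$x_j=\frac1h\sum_{i\in H}\eta_i\sigma(i,j),\qquad y_j=\sigma(n-1,j),\qquad\text{and let}\quad a=\sum_{j<n}\eta_jx_j.$$

Use hats for payoffs under $\kappa_n(x,y)$. Clients below $n$ receive the same service as under $\kappa$, while clients in $H$ are now served by all agents in states $n-1$ and above. Hence $G_n(x,y)\ge G_\kappa$ and $\hat v(j)\le v(j)$ for $j<n$.

Put $m=u(0)+\Delta$. By Lemma 1, $\gamma m\ge c$. By (5), $u(i+1)\ge m$ for every active $i$, and in particular $u(n)\ge m$. We claim that

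$$\hat v(n)=bs_{n-1}-c(h+a)\ge(1-\gamma)m. \tag{18}$$

Granting (18), we obtain

$$\hat u(n)-\hat u(0)\ge(1-\gamma^n)m-\sum_{j<n}\gamma^jv(j)=(1-\gamma^n)m-u(0)+\gamma^nu(n)\ge\Delta.$$

By Lemma 2(i), this is (12). The left side of (12) is nonnegative, so $c/b\le R_n$. It remains to prove (18).

*Step 2: A bound on period payoffs.* Suppose that (18) fails. Then there is $B>b$ with

$$Bs_{n-1}-c(h+a)=(1-\gamma)m.$$

Using $h\ge\rho s_{n-1}$, $\gamma m\ge c$ and $\gamma\le\beta$, we get

$$\beta Bh\ge\gamma Bs_{n-1}\ge c(1-\gamma+\gamma h)\ge c(1-\beta+\beta h).$$

That is,

$$\beta h(B-c)\ge(1-\beta)c. \tag{19}$$

For $i\in H$, define

$$g_i=\sum_j\eta_j\sigma(i,j),\qquad e_i=\sum_{j\in H}\eta_j\big(1-\sigma(j,i)\big),\qquad z_i=h+a-g_i-e_i.$$

Let $\nu$ be the mass of the inactive states in $H$. Then $\nu\le e_i\le h$. In particular, $z_i\ge0$ if $i$ is inactive, and $z_i\ge-1$ if $i$ is active. Every match within $H$ is counted once, either as fulfilled in $g$ or as declined in $e$. So $\sum_{i\in H}\eta_i(g_i+e_i)=ha+h^2$, and

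$$\sum_{i\in H}\eta_iz_i=0. \tag{20}$$

A client in state $i\in H$ is served with probability at most $s_{n-1}-e_i$, and $s_{n-1}-e_i\ge\eta_{n-1}>0$. Thus $v(i)<B(s_{n-1}-e_i)-cg_i$, which gives

$$v(i)-(1-\gamma)m<cz_i-(B-c)e_i\le cz_i-(B-c)\nu. \tag{21}$$

*Step 3: A weighted sum of incentive constraints.* Set $\omega_n=1$. For finite $i\ge n$, set $\omega_{i+1}=1$ if $i$ is active and $\omega_{i+1}=\beta\omega_i$ otherwise. Set $\omega_\infty=1$ if $\infty$ is active and $\omega_\infty=0$ otherwise.

With $f_i=u(i)-m$, equation (4) reads $v(i)-(1-\gamma)m=f_i-\gamma f_{i+1}$. Since $\gamma\eta_i=\beta\eta_{i+1}$ for finite $i$,

$$\sum_{i\in H}\eta_i\omega_i\big[v(i)-(1-\gamma)m\big]=\eta_nf_n+\sum_{n\le i<\infty}\eta_{i+1}(\omega_{i+1}-\beta\omega_i)f_{i+1}+\eta_\infty\omega_\infty(1-\gamma)f_\infty\ge0. \tag{22}$$

Indeed, $f_n\ge0$. The terms for inactive $i$, including $i=\infty$, vanish. The terms for active $i$ have a nonnegative coefficient, and $f_{i+1}\ge0$ for them.

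Let

$$\Omega=\sum_{i\in H}\eta_i\omega_i,\qquad Y=\sum_{i\in H\text{ active}}\eta_i(1-\omega_i).$$

By (20) and the lower bounds on $z_i$, we have $\sum_H\eta_i\omega_iz_i=-\sum_H\eta_i(1-\omega_i)z_i\le Y$. Combining (21) and (22), and using $\eta_n\omega_n>0$ for strictness, we obtain

$$(B-c)\nu\Omega<cY. \tag{23}$$

*Step 4: The reverse inequality.* Let $\Omega_0\le\nu$ be the part of $\Omega$ that comes from inactive states. Consider a finite active $i\in H$, and the maximal run of inactive states of $H$ immediately before it. If this run has length $\ell\ge0$, its weights are $1,\beta,\dots,\beta^{\ell-1}$, its states each have mass at least $\eta_i$, and $\omega_i=\beta^\ell$. Hence

$$\eta_i(1-\omega_i)\le(1-\beta)\sum_{j\text{ in the run}}\eta_j\omega_j.$$

The runs are disjoint, and $\infty$ contributes nothing to $Y$. Therefore

$$Y\le(1-\beta)\Omega_0\le(1-\beta)\nu.$$

Since $\Omega=\Omega_0+h-\nu-Y$, it follows that $(1-\beta)\Omega\ge\beta Y+(1-\beta)(h-\nu)$. Multiplying by $\nu$ gives

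$$(1-\beta)\nu\Omega\ge\beta\nu Y+(h-\nu)Y\ge\beta hY.$$

Together with (19), this yields $(B-c)\nu\Omega\ge cY$, contradicting (23). Thus (18) holds. ∎

## Appendix C

## Proof of Proposition 3

By Lemma 2(iii), the value in (15) is attained by a sustainable norm. By Proposition 2, any sustainable norm with positive welfare has $G_\kappa\le G_n(x,y)$ for some $n\ge N$ and some $(x,y)$ satisfying (12). So (15) follows once we show that

$$G_n(x,y)\le s_{N-1}s_N=G_N(0,0)\qquad\text{whenever }n>N\text{ and (12) holds.} \tag{24}$$

If $N=1$, then $G_n(x,y)\le s_{n-1}\le s_1$, as required. Let $N\ge2$ and $M=N-1$. Then $\Phi_M<\Delta\le\Phi_N$, so $\psi_M>0$ and $\gamma b>c$.

We first bound the increments of $\Phi$. Here $kb<c\le R^*b$, so (10) holds, and it implies $\mu<\rho k$. Also $k\le\rho(1-\varepsilon)\le\rho(\rho+\alpha)$. Hence

$$\gamma b-c<\beta\mu b<\gamma kb\le\gamma\rho(\rho+\alpha)b. \tag{25}$$

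Moreover, $\mu A_t\ge\beta^{t-1}(1-s_t)$ and $b-\rho c\ge(\gamma b-c)/\rho$. So (14) gives

$$\Phi_{t+1}-\Phi_t\le\gamma^{t-1}\,\frac{\gamma b-c}{\rho}\,\big[(1+\rho)s_t-1\big].$$

Taking $t=M$ shows that $\chi=(1+\rho)s_M-1$ lies in $(0,1]$. Put

$$\lambda=(1+\rho)s_N-\rho=\rho\chi+(1+\rho)\alpha\ge(\rho+\alpha)\chi.$$

By (25) and the monotonicity of $s_t$, we have $\Phi_{t+1}-\Phi_t\le\gamma^tb\lambda$ for all $t\ge M$. We also have

$$\lambda=s_N-\rho(1-s_N)\le s_N-\rho\eta_M=s_{N+1}.$$

Now let $n>N$ and $w_j=s_nx_j\in[0,s_{N+1}]$. By (12) and $\Delta>\Phi_M$,

$$\sum_{j<n}\gamma^jw_j\le\frac{\Phi_n-\Phi_M}{b}\le\lambda\sum_{t=M}^{n-1}\gamma^t.$$

Let $\pi=\mu\beta^{-M}$. Then $\eta_j-\pi\gamma^j=\eta_j(1-\beta^{j-M})$ is nonpositive for $j\le M$ and positive for $j>M$. Therefore

$$\sum_{j<n}\eta_jw_j\le\lambda\sum_{t=M}^{n-1}\pi\gamma^t+s_{N+1}\sum_{j=N}^{n-1}(\eta_j-\pi\gamma^j)\le\lambda\eta_M+s_{N+1}(s_N-s_n).$$

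By (13), $G_n(x,y)\le s_n^2+\eta_{n-1}+\sum_j\eta_jw_j$. Using $s_n\le s_{N+1}$ and $\eta_{n-1}\le\eta_N=\rho\eta_M$, we conclude that

$$G_n(x,y)\le(\rho+\lambda)\eta_M+s_{N+1}s_N=(\eta_M+\eta_N+s_{N+1})s_N=s_Ms_N.$$

This proves (24), and hence (15).

The greedy solution of (15) has at most one fractional coordinate. For $N=1$, the budget is $b-\Delta$. The variable $y_0$ has weight $\mu(b-c)$ and gain $\mu^2$. The variable $x_0$ has weight $b-\mu(b-c)$ and gain $\mu(1-\mu)$. The ratio of gain to weight exceeds $\mu/b$ for $y_0$ and is below $\mu/b$ for $x_0$, so $y_0$ is raised first. The optimal value is a concave function of the budget with two linear pieces, and these are the two terms in (16). ∎

## Appendix D

## Proof of Proposition 4

(i) The sequence $R_1,\dots,R_{n^*}$ is strictly increasing, so $N=n$. The budget in (12) is zero. By Proposition 3, the deterministic norm $\kappa_n(0,0)$ is optimal.

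(ii) Here $N\ge2$. Take the greedy solution of (15) and round its fractional coordinate, if any, down to zero. The result is deterministic, and it is sustainable by Lemma 2(iii). If the rounded coordinate is $y_j$, then $G_N$ falls by at most $\eta_{N-1}\eta_j\le\mu^2$. If it is $x_j$, then (12), (14) and (25) give

$$\gamma^jbs_Nx_j\le\Phi_N-\Phi_{N-1}\le\beta\mu b\gamma^{N-2}.$$

So $G_N$ falls by $\eta_js_Nx_j\le\mu^2\beta^{1-j}\gamma^{N-2}\le\mu^2$, since $j\le N-1$.

For the remaining parts, fix $L\ge1$ and consider the strategy that approves $F$ everywhere except at $(L,0)$. Its payoffs are

$$v(0)=b(1-s_L)-c,\qquad v(j)=b-c\quad(0<j<L),\qquad v(L)=b-c+c\mu.$$

These are nondecreasing in the reputation, so $u(j)-u(0)\ge v(1)-v(0)\ge bs_L$ for all $j\ge1$. Hence

$$U^*\ge(1-\mu s_L)(b-c)\qquad\text{whenever }L\ge1\text{ and }s_L\ge r. \tag{26}$$

If $r\le s_\infty$, letting $L\to\infty$ gives $U^*\ge(1-\mu s_\infty)(b-c)$. This proves (v) and the lower bound in (iv).

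(iii) By Proposition 3 and (17), $\bar U\le(1-\mu r+\mu^2)(b-c)$. It suffices to show that $U^*\ge(1-\mu r-\mu^2)(b-c)$. For $r=s_\infty$, this was just shown. For $s_\infty<r\le s_1$, apply (26) with the largest $L$ such that $s_L\ge r$, which satisfies $s_L<r+\mu$. For $s_1<r\le1$, use $\kappa_1(0,0)$, which fulfills a fraction $1-\mu\ge1-\mu r-\mu^2$ of requests.

(iv) Suppose that a sustainable deterministic norm has $G_\kappa\ge1-\mu s_\infty$. Then $L\ge1$. Since $G_\kappa>1-\mu$, reputation $0$ is active. If $\sigma(L,0)=0$, then $G_\kappa\le1-\mu s_L<1-\mu s_\infty$. So $\sigma(L,0)=1$.

The pooled norm of Appendix B therefore has $n=1$ and $x_0\ge s_L/s_1$. Since $p_0\ge bs_1$, inequality (12) gives

$$bs_\infty<bs_L\le p_0x_0\le b-\Delta.$$

This says $r<1-s_\infty$, contrary to the hypothesis. Thus every sustainable deterministic norm has welfare strictly below $(1-\mu s_\infty)(b-c)$. By (26), this value is the supremum. ∎

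## References

[1] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272, Jan. 2011.

[2] Y. Zhang, J. Park, and M. van der Schaar, "Rating protocols in online communities," *ACM Trans. Econ. Comput.*, vol. 2, no. 1, 2014.

[3] M. Kandori, "Social norms and community enforcement," *Rev. Econ. Stud.*, vol. 59, 1992.

[4] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games Econ. Behav.*, vol. 9, 1995.

[5] C. Dellarocas, "Reputation mechanism design in online trading environments with pure moral hazard," *Inf. Syst. Res.*, vol. 16, 2005.

[6] Y. Zhang and M. van der Schaar, "Reputation-based incentive protocols in crowdsourcing applications," arXiv:1108.2096, 2011.

[7] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323, 2013.

[8] D. Clark, D. Fudenberg, and A. Wolitzky, "Record-keeping and cooperation in large societies," *Rev. Econ. Stud.*, vol. 88, 2021.

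[9] N. E. Glynatsi, C. Hilbe, and Y. Murase, "Exact conditions for evolutionary stability in indirect reciprocity under noise," arXiv:2509.08006, 2025.

[10] M. Qazi, "A repeated-game framework for incentives in decentralized infrastructure protocols," arXiv:2608.12576, 2026.

[11] D. Abreu, "On the theory of infinitely repeated games with discounting," *Econometrica*, vol. 56, 1988.

[12] G. B. Dantzig, "Discrete-variable extremum problems," *Oper. Res.*, vol. 5, 1957.
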